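# Sharp learning rates of regularized least square regression with mixing samples

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the capacity independent learning rate of regularized least square regression for α-mixing samples with coefficients $O(k^{-t})$, for every $t>0$ and every smoothness index $0<r\le1$. When $r<1/2$, so that the target need not lie in the reproducing kernel Hilbert space, the rate is $m^{-r\min\{1/(1+2r),\,t/(1+t)\}}$, with no logarithmic factor. Thus the rate for independent samples is retained exactly when $t\ge1/(2r)$. Below this threshold no kernel expansion over the sample points does better. For ϕ-mixing samples there is no such threshold: every ϕ-mixing sequence gives the rate $m^{-r/(1+2r)+o(1)}$, and a logarithmic decay of the coefficients removes the $o(1)$. The main tool is a dimension free lower bound for the empirical integral operator, proved without coupling.

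**Keywords** Regularized least square regression · Mixing sequence · Integral operator · Learning rate · Lower bound

**Mathematics Subject Classifications** 68T05 · 62G08 · 60B20

## 1 Introduction

Let $X$ be a compact metric space and $\rho$ a probability measure on $X\times\mathbb R$. In least square regression one observes $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, each pair having law $\rho$, and estimates $f_\rho(x)=\mathbb E(y|x)$. Given a Mercer kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$ and a parameter $\gamma>0$, the regularized estimator is

$$f_{\mathbf z,\gamma}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\gamma\|f\|_K^2\Big\}.\tag{1.1}$$

Suppose that $f_\rho$ is in the range of the $r$-th power of the integral operator of $K$. For independent samples, the best rate valid for all kernels is $m^{-r/(1+2r)}$ [7, 12, 20, 28].

Sun and Wu [24] analyzed (1.1) for α-mixing and ϕ-mixing samples. They recovered this rate when $r\ge1/2$ and either $\sum\alpha_k$ or $\sum\phi_k^{1/2}$ converges. Their rates are slower when $r<1/2$, however fast the mixing, and they deteriorate further when these series diverge.

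This paper identifies which of these losses are real. For α-mixing samples we prove an error bound for arbitrary coefficients, together with lower bounds that match it for every polynomial decay. The principal new case is $r<1/2$, where the critical decay exponent turns out to be $1/(2r)$. For ϕ-mixing samples we show that dependence never lowers the guaranteed exponent.

Section 2 states the results and compares them with earlier work. Section 3 reduces the error analysis to a one-sided comparison of the integral operator with its empirical version. This comparison is proved in Sections 4 and 5. Sections 6 and 7 contain the lower bounds and the learning rates.

## 2 Main results

Write $\rho_X$ for the marginal of $\rho$ on $X$, $\|\cdot\|_{\rho_X}$ for the norm of $L^2_{\rho_X}$, $K_x=K(x,\cdot)$, and $L_Kf=\int_XK_xf(x)\,d\rho_X(x)$. The sequence $z_i=(x_i,y_i)$, $i\ge1$, is strictly stationary. For some $0<r\le1$ we assume

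$$\sup_{x\in X}K(x,x)\le1,\qquad |y|\le M\ \text{a.s.},\qquad f_\rho=L_K^rg\ \text{ with }\ \|g\|_{\rho_X}\le R.\tag{2.1}$$

These are the assumptions of [24]. The first is a normalization, since dividing $K$ and $\gamma$ by the same constant does not change (1.1).

**Definition 2.1** Let $\mathcal M_i^j$ be the σ-field generated by $z_i,\dots,z_j$. For $k\ge1$ put

$$\alpha_k=\sup|P(A\cap B)-P(A)P(B)|,\qquad\phi_k=\sup|P(A|B)-P(A)|,\qquad\chi_k=\sup|\mathrm{Corr}(\xi,\zeta)|.$$

The suprema are over $j\ge1$, events $A\in\mathcal M_1^j$, $B\in\mathcal M_{j+k}^\infty$, and real variables $\xi\in L^2(\mathcal M_1^j)$, $\zeta\in L^2(\mathcal M_{j+k}^\infty)$. The sequence is *strongly mixing* (α-mixing) if $\alpha_k\to0$, and *uniformly mixing* (ϕ-mixing) if $\phi_k\to0$.

The condition $\chi_k\to0$ is usually called ρ-mixing. One has $\chi_k\le2\phi_k^{1/2}$, whichever direction of time is used to define $\phi_k$ [4].

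An *envelope* is a nonincreasing sequence $a=(a_k)_{k\ge0}$ with $a_0=1$ and $a_k\to0$. Given $m$, let $\ell=\min\{k\ge1:a_k\le k/m\}$ and

$$\mu=\frac\ell m,\qquad\omega=\Big(\frac1m\sum_{k=0}^{\ell-1}a_k\Big)^{1/2},\qquad\nu=\frac1m\sum_{k=0}^{\ell-1}\Big(1+\log_+\frac{a_k}\mu\Big),\tag{2.2}$$

where $\log_+=\max\{\log,0\}$. The definition of $\ell$ gives

$$a_\ell\le\mu\le2a_{\ell-1},\qquad\mu\le\min\{1,\ \nu,\ \sqrt2\,\omega\},\qquad\omega\le1.\tag{2.3}$$

**Theorem 2.2** *Assume* (2.1) *and $\alpha_k\le a_k$ for all $k\ge1$. For any $\gamma>0$ and $0<\eta<1$, with confidence $1-\eta$,*

$$\|f_{\mathbf z,\gamma}-f_\rho\|_{\rho_X}\le\frac C\eta\left\{R\gamma^r\Big(1+\frac\nu\gamma\Big)^{\max\{r,1/2\}}+\frac{M\omega}{\sqrt\gamma}\Big(1+\frac\nu{\eta\gamma}\Big)^{1/2}\right\},\tag{2.4}$$

*where $C$ is an absolute constant.*

**Theorem 2.3** *Assume* (2.1). *Let $0<\delta<1$ and let $k$ satisfy $\chi_k\le2^{-26/\delta}$. Then* (2.4) *holds with $C$ depending only on $\delta$, and with $\omega$ and $\nu$ replaced by*

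$$\tilde\omega=\frac1{\sqrt m}\exp\Big(\frac32\sum_{0\le j\le\log_2m}\chi_{2^j}\Big),\qquad\tilde\nu=\Big(\frac km\Big)^{1-\delta}.$$

For the lower bounds, let $\mathcal P(r,a)$ be the class of problems $(X,K,(z_i))$ satisfying (2.1) with $M=R=1$ and $\alpha_k\le a_k$ for all $k\ge1$. Put $\mathcal H_{\mathbf x}=\mathrm{span}\{K_{x_1},\dots,K_{x_m}\}$. This space contains $f_{\mathbf z,\gamma}$ for every $\gamma$, so a lower bound over $\mathcal H_{\mathbf x}$ covers every rule for choosing the parameter.

**Theorem 2.4** *There is an absolute constant $c>0$ such that the following hold for every $0<r\le1$ and every envelope $a$.*

(i) *For each $m$ there is a problem in $\mathcal P(r,a)$ for which, with probability at least $1/2$,*
$$\inf_{f\in\mathcal H_{\mathbf x}}\|f-f_\rho\|_{\rho_X}\ge c\mu^r.$$

(ii) *There is a single problem in $\mathcal P(r,a)$ for which the conclusion of* (i) *holds for every $m$, with $c\mu^r$ replaced by $c\mu^r/\log^2(8m)$.*

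(iii) *Suppose $\omega^{2/(1+2r)}\ge\mu/2$, which is automatic for $r\ge1/2$. There is a kernel on a finite set such that, for every estimator $\hat f$, some problem in $\mathcal P(r,a)$ with this kernel satisfies*
$$P\big(\|\hat f-f_\rho\|_{\rho_X}\ge c\,\omega^{2r/(1+2r)}\big)\ge1/7.$$

We now state the resulting learning rates. Bounds written with $O(\cdot)$ hold with any fixed confidence $1-\eta$.

**Corollary 2.5** *In Theorem* 2.2, *the choice $\gamma=\omega^{2/(1+2r)}+\nu$ gives*

$$\|f_{\mathbf z,\gamma}-f_\rho\|_{\rho_X}=O\big(\omega^{2r/(1+2r)}+\nu^r\big).$$

*Over $\mathcal P(r,a)$, this order is optimal among estimators with values in $\mathcal H_{\mathbf x}$ whenever $a_k\le Da_{2k+1}$ for some $D$ and all $k\ge0$. For an arbitrary envelope it is optimal among such estimators up to a factor $(1+\log m)^r$. If $r\ge1/2$, it is optimal among all estimators for every envelope.*

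**Corollary 2.6** *Assume* (2.1) *and $\alpha_k\le Ak^{-t}$ with $A,t>0$. Taking $\gamma=m^{-\theta}$ gives $\|f_{\mathbf z,\gamma}-f_\rho\|_{\rho_X}=O(m^{-\theta r})$, where*

$$\theta=\begin{cases}\dfrac1{1+2r}&\text{if }r<\frac12\text{ and }t\ge\frac1{2r},\\[2mm]\dfrac t{1+t}&\text{if }r<\frac12\text{ and }t<\frac1{2r},\\[2mm]\dfrac1{1+2r}&\text{if }r\ge\frac12\text{ and }t\ge1,\\[2mm]\dfrac{2t}{(1+t)(1+2r)}&\text{if }r\ge\frac12\text{ and }t<1.\end{cases}$$

*The one exception is $r\ge1/2$, $t=1$, where $m$ is replaced by $m/\log m$ in both the parameter and the rate. All these rates, including that logarithm, are optimal in the worst case among estimators with values in $\mathcal H_{\mathbf x}$. Outside the second case they are optimal among all estimators.*

**Corollary 2.7** *Assume* (2.1) *and take $\gamma=m^{-1/(1+2r)}$. For every uniformly mixing sequence,*

$$\|f_{\mathbf z,\gamma}-f_\rho\|_{\rho_X}=O\big(m^{-\frac r{1+2r}+o(1)}\big).$$

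*If $\sum_j\phi_{2^j}^{1/2}<\infty$, for example if $\phi_k=O((\log k)^{-s})$ with $s>2$, the rate is $O(m^{-r/(1+2r)})$, which is optimal. The two conclusions also hold under the weaker conditions $\chi_k\to0$ and $\sum_j\chi_{2^j}<\infty$, respectively.*

These results compare with [24] as follows.

1. For $r<1/2$, Corollary 2.5 of [24] has $\theta=\frac{2t}{(2r+3)t+1-2r}$ when $t\ge1$ and $\theta=t/2$ when $t<1$. Our exponent is strictly larger for every $t\ne1$, and at $t=1$ we remove the logarithm. For $r\ge1/2$ and $t<1$, the exponent $\frac t{1+2r}$ of [24] is multiplied by $\frac2{1+t}$. For $r\ge1/2$ and $t>1$, the rate is that of [24].
2. For exponentially α-mixing samples and $r<1/2$, the rate $m^{-2r/(3+2r)}$ times a power of $\log m$ becomes $m^{-r/(1+2r)}$. Sun and Wu conjectured that the effective number of observations of such sequences is close to $m$. For the capacity independent rate of (1.1), it is of order $m$.
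3. Summability of $\alpha_k$ does not suffice for the independent rate when $r<1/2$. By Theorem 2.4 (ii), that rate fails on a fixed problem for each $1<t<1/(2r)$.
4. For uniform mixing, the series $\sum_k\phi_k^{1/2}$ of [24, Theorem 2.3] is replaced by $\sum_j\phi_{2^j}^{1/2}$, and the independent rate extends to $r<1/2$.

The closest other capacity independent results that we know are the operator monotonicity argument of Sun and Wu [23] and the work of Chu and Sun [8] on unbounded mixing samples. For $r<1/2$ this approach reaches at best $m^{-3r/(4+4r)}$, which is slower than $m^{-r/(1+2r)}$. Sun and Lin [25] obtain optimal rates for sufficiently fast α-mixing, but assume $r\ge1/2$. Blanchard and Zadorozhnyi [6] treat τ-mixing samples, also with the target in $\mathcal H_K$.

The bounds for α-mixing samples in [13, 22, 27] use covering numbers and exponential decay. More recent results concern β-mixing samples under a norm equivalence on the hypothesis class [29], or uniformly ergodic Markov chains [16]. To our knowledge, the threshold $t=1/(2r)$ and Corollary 2.7 are new.

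## 3 Preliminaries

For self-adjoint operators, $A\preceq B$ means that $B-A$ is positive, and $A_+$ is the positive part of $A$. The inner product of Hilbert–Schmidt operators is $\langle A,B\rangle=\mathrm{tr}(A^*B)$, with norm $\|\cdot\|_{HS}$. On $\mathcal H_K$ we have $L_K=\mathbb E\,K_x\otimes K_x$, $\mathrm{tr}\,L_K\le1$, and $\|f\|_{\rho_X}^2=\langle L_Kf,f\rangle_K$. Define

$$L_{\mathbf x}=\frac1m\sum_{i=1}^mK_{x_i}\otimes K_{x_i},\qquad\Delta=\frac1m\sum_{i=1}^m(y_i-f_\rho(x_i))K_{x_i},\qquad f_\gamma=(L_K+\gamma I)^{-1}L_Kf_\rho.$$

The first lemma is standard [20, 24]. It follows from the spectral theorem and the inequality $\|L_K^{1/2}g\|_K\le\|g\|_{\rho_X}$.

**Lemma 3.1** *We have $\|f_\gamma-f_\rho\|_{\rho_X}\le R\gamma^r$. If $r\le1/2$, then $\|f_\gamma\|_K\le R\gamma^{r-1/2}$. If $r>1/2$, then $f_\gamma=L_K^{r-1/2}h$ with $\|h\|_K\le R$.*

**Lemma 3.2** *Let $\xi$ and $\zeta$ take values in a separable Hilbert space and be measurable with respect to $\mathcal M_1^j$ and $\mathcal M_{j+k}^\infty$, respectively. Then*

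$$|\mathbb E\langle\xi,\zeta\rangle-\langle\mathbb E\xi,\mathbb E\zeta\rangle|\le15\alpha_k\|\xi\|_\infty\|\zeta\|_\infty,\tag{3.1}$$

$$|\mathbb E\langle\xi,\zeta\rangle-\langle\mathbb E\xi,\mathbb E\zeta\rangle|\le\chi_k\big(\mathbb E\|\xi\|^2\,\mathbb E\|\zeta\|^2\big)^{1/2}.\tag{3.2}$$

Inequality (3.1) is due to Dehling and Philipp [10]; see also [24, Lemma 3.3]. For (3.2), apply the definition of $\chi_k$ to each coordinate and sum by the Cauchy–Schwarz inequality.

It is well known that least square estimators need only a lower bound on the empirical covariance; see for example [17]. We use the event

$$E_\lambda=\{L_K\preceq16L_{\mathbf x}+\lambda I\},\qquad\lambda>0.$$

**Lemma 3.3** *Let $\omega,\nu$ be any positive numbers such that $\mathbb E\|\Delta\|_K\le C_0M\omega$ and $P(E_\lambda^c)\le C_0\nu/\lambda$ for all $\lambda>0$. Then* (2.4) *holds with $C$ depending only on $C_0$.*

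*Proof* Put $B=L_{\mathbf x}+\gamma I$, $Q=16+\lambda/\gamma$, $e_i=f_\rho(x_i)-f_\gamma(x_i)$ and $\bar e=(\frac1m\sum e_i^2)^{1/2}$. Since $Bf_{\mathbf z,\gamma}=\frac1m\sum y_iK_{x_i}$,

$$B(f_{\mathbf z,\gamma}-f_\gamma)=\Delta+\frac1m\sum_{i=1}^me_iK_{x_i}-\gamma f_\gamma.$$

For every $f\in\mathcal H_K$ we have $|\frac1m\sum e_if(x_i)|\le\bar e\,\|B^{1/2}f\|_K$. Hence $\|B^{-1/2}\frac1m\sum e_iK_{x_i}\|_K\le\bar e$. On $E_\lambda$ we have $L_K\preceq QB$, and therefore

$$\|f_{\mathbf z,\gamma}-f_\gamma\|_{\rho_X}\le\sqrt Q\,\big(\gamma^{-1/2}\|\Delta\|_K+\bar e+\gamma\|B^{-1/2}f_\gamma\|_K\big).$$

If $r\le1/2$, Lemma 3.1 gives $\gamma\|B^{-1/2}f_\gamma\|_K\le R\gamma^r$. If $r>1/2$, we use the Löwner–Heinz inequality [18]: $0\preceq A\preceq A'$ implies $A^s\preceq A'^s$ for $0<s\le1$. With $s=2r-1$ it yields $\|B^{1/2-r}L_K^{r-1/2}\|\le Q^{r-1/2}$. Since $\|B^{r-1}\|\le\gamma^{r-1}$, we get $\gamma\|B^{-1/2}f_\gamma\|_K\le Q^{r-1/2}R\gamma^r$. Thus on $E_\lambda$,

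$$\|f_{\mathbf z,\gamma}-f_\rho\|_{\rho_X}\le2Q^{\max\{r,1/2\}}R\gamma^r+\sqrt Q\,\big(\gamma^{-1/2}\|\Delta\|_K+\bar e\big).$$

Take $\lambda=3C_0\nu/\eta$ and note that $\mathbb E\bar e^2\le R^2\gamma^{2r}$. Each of the events

$$E_\lambda,\qquad\{\|\Delta\|_K\le3C_0M\omega/\eta\},\qquad\{\bar e\le\sqrt{3/\eta}\,R\gamma^r\}$$

fails with probability at most $\eta/3$. On their intersection we obtain (2.4). □

In the next two sections we fix $\lambda$ and work with

$$v_i=\sqrt\lambda\,(L_K+\lambda I)^{-1/2}K_{x_i},\qquad V_i=v_i\otimes v_i,\qquad\Sigma=\mathbb EV_i=\lambda L_K(L_K+\lambda I)^{-1}.$$

Since $\|v_i\|_K\le1$, these satisfy

$$\|V_i\|_{HS}\le1,\qquad V_i^2\preceq V_i,\qquad\Sigma\preceq\lambda I,\qquad\mathrm{tr}\,\Sigma\le1,\qquad\|\Sigma\|_{HS}^2\le\lambda.\tag{3.3}$$

## 4 Error bounds for strongly mixing samples

Throughout this section $\alpha_k\le a_k$, and $\ell,\mu,\omega,\nu$ are as in (2.2). The central estimate is the following.

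**Proposition 4.1** *For every $\lambda>0$, $P(E_\lambda^c)\le2^{13}\nu/\lambda$.*

Matrix inequalities for β-mixing sequences, such as [2], rest on coupling with independent blocks. No such coupling is available under α-mixing. We instead follow a trace potential from block to block, using only (3.1). Potentials for the smallest eigenvalue appear in [21], and the use of a squared distance to a convex set goes back to Blackwell [5]. The new point is to choose the potential from the mixing coefficients so that the negative drift absorbs the dependence inside a block.

The proposition is trivial if $\lambda\ge1$ or $\lambda<256\nu$. So assume $256\nu\le\lambda<1$, and set

$$b=\frac{m\lambda}{64},\qquad\epsilon_k=\min\Big\{1,\frac\mu{a_k}\Big\},\qquad u(w)=b\sqrt w+4\sum_{k=0}^{\ell-1}\log_+\frac w{\epsilon_k}\quad(0\le w\le1).$$

The function $u$ is continuous and strictly increasing, with $u(0)=0$ and $u(1)\le b+4m\nu\le2b$. Define

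$$\psi(s)=\frac12\int_0^1(s-u(w))_+^2\,dw.$$

Then $\psi'(s)=\int_0^1(s-u(w))_+\,dw$, and $\psi''(s)\in[0,1]$ is the length of $\{w:u(w)<s\}$. We claim that

$$4\sum_{k=0}^{\ell-1}(\psi''(s)-\epsilon_k)_+\le\psi'(s),\tag{4.1}$$

$$b^2\psi''(s)^2\le12\psi(s),\qquad\psi'(s)^2\le2\psi(s),\qquad(s-2b)_+^2\le2\psi(s)\le s^2.\tag{4.2}$$

Only $s>0$ needs attention. Put $w_0=\psi''(s)$, so that $s-u(w)\ge u(w_0)-u(w)$ for $w\le w_0$. Every summand of $u$ is nondecreasing. Hence (4.1) and the first inequality in (4.2) follow from

$$\int_0^{w_0}\Big(\log_+\frac{w_0}\epsilon-\log_+\frac w\epsilon\Big)dw=(w_0-\epsilon)_+,\qquad\int_0^{w_0}(\sqrt{w_0}-\sqrt w)^2dw=\frac{w_0^2}6.$$

The remaining inequalities follow from Cauchy–Schwarz and $0\le u\le2b$.

For a self-adjoint Hilbert–Schmidt operator $S$, let

$$\Psi(S)=\mathrm{tr}\,\psi(S)=\frac12\int_0^1\|(S-u(w)I)_+\|_{HS}^2\,dw.$$

The next lemma is a Taylor bound with no third order remainder. Bounds of this type also follow from Heinävaara's results on derivatives of trace functions [14]. We give a direct proof.

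**Lemma 4.2** *Let $S,D,Y$ be self-adjoint Hilbert–Schmidt operators with $Y\succeq0$, and let $S'=S+D$. Then $\Psi(S')^{1/2}\le\Psi(S)^{1/2}+\|D\|_{HS}$, and*

$$\Psi(S'-Y)\le\Psi(S)+\langle\psi'(S'),D-Y\rangle+\langle\psi''(S'),Y^2\rangle.$$

*Proof* Fix $u>0$ and put $F=(S-uI)_+$, $G=(S'-uI)_+$ and $W=(S'-Y-uI)_+$. These operators have finite rank. Since $S'-uI\preceq F+D$,

$$\|G\|_{HS}^2=\mathrm{tr}\big(G(S'-uI)\big)\le\langle G,F\rangle+\langle G,D\rangle.$$

It follows that

$$\|G\|_{HS}\le\|F\|_{HS}+\|D\|_{HS},\qquad\|G\|_{HS}^2\le\|F\|_{HS}^2+2\langle G,D\rangle.\tag{4.3}$$

Let $\Pi$ be the orthogonal projection onto the range of $G$, and put

$$Y_0=Y-(I-\Pi)Y(I-\Pi)=\Pi Y+(I-\Pi)Y\Pi.$$

Then $Y_0\preceq Y$, $\langle G,Y_0\rangle=\langle G,Y\rangle$, and $\|Y_0\|_{HS}^2\le2\langle\Pi,Y^2\rangle$. From $S'-Y-uI\preceq G-Y_0$ we get, as above, $\|W\|_{HS}^2\le\langle W,G-Y_0\rangle$. Therefore

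$$\|W\|_{HS}^2\le\|G-Y_0\|_{HS}^2\le\|F\|_{HS}^2+2\langle G,D-Y\rangle+2\langle\Pi,Y^2\rangle.$$

Setting $u=u(w)$ and integrating proves the second assertion, because $G$ and $\Pi$ integrate to $\psi'(S')$ and $\psi''(S')$. The first assertion follows from (4.3) and Minkowski's inequality. □

**Lemma 4.3** *Let $Y=V_1+\dots+V_\ell$. For every deterministic Hilbert–Schmidt operator $H\succeq0$,*

$$\langle H,\mathbb EY^2\rangle\le2\ell\sum_{k=0}^{\ell-1}\langle(H-\epsilon_kI)_+,\Sigma\rangle+2\ell^2(\lambda+15\mu).$$

*Proof* For $B\succeq0$ and $|i-j|=k$, consider

$$c_{ij}(B)=\mathbb E\,\mathrm{tr}(BV_iV_j)=\mathbb E\langle B^{1/2}V_i,B^{1/2}V_j\rangle.$$

By Cauchy–Schwarz and (3.3), $c_{ij}(B)\le\mathbb E\,\mathrm{tr}(BV_1^2)\le\mathrm{tr}(B\Sigma)$. By (3.1) and (3.3), also $c_{ij}(B)\le\|B\|(\lambda+15a_k)$. For $k=0$ the second bound holds because $a_0=1$.

Apply the first bound to $(H-\epsilon_kI)_+$. Apply the second to $H-(H-\epsilon_kI)_+$, which is positive with norm at most $\epsilon_k$. This gives

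$$c_{ij}(H)\le\langle(H-\epsilon_kI)_+,\Sigma\rangle+\lambda+15\mu.$$

Each lag $k$ occurs for at most $2\ell$ pairs $(i,j)$, and summing proves the lemma. □

*Proof of Proposition 4.1* Let $N=\lfloor m/(2\ell)\rfloor$. Since $\mu\le1/256$, we have $m/4\le N\ell\le m/2$. Put $S_0=0$ and, for $1\le j\le N$,

$$Y_j=\sum_{i=(2j-2)\ell+1}^{(2j-1)\ell}V_i,\qquad S_j'=S_{j-1}+\frac\ell2\Sigma,\qquad S_j=S_j'-Y_j.$$

Let $\tau$ be the first $j$ with $\Psi(S_j)>b^2$, and $\tau=\infty$ if there is none. Define

$$G_j=\mathbf 1_{\{\tau\ge j\}}\psi'(S_j'),\qquad H_j=\mathbf 1_{\{\tau\ge j\}}\psi''(S_j').$$

On $\{\tau\ge j\}$, Lemma 4.2 gives $\Psi(S_j')^{1/2}\le b+\ell/2\le2b$. By (4.2), $\|G_j\|_{HS}\le3b$ and $\|H_j\|_{HS}\le7$. Also $\|Y_j\|_{HS}\le\ell$ and $\|Y_j^2\|_{HS}\le\ell^2$.

The operators $G_j,H_j$ depend only on samples that precede the block of $Y_j$ by more than $\ell$ steps. Hence Lemma 4.2, (3.1) and $\alpha_\ell\le\mu$ give

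$$\begin{aligned}\mathbb E\big[\Psi(S_{j\wedge\tau})-\Psi(S_{(j-1)\wedge\tau})\big]&\le\mathbb E\big\langle G_j,\tfrac\ell2\Sigma-Y_j\big\rangle+\mathbb E\langle H_j,Y_j^2\rangle\\&\le\mathbb E\Big[-\tfrac\ell2\langle G_j,\Sigma\rangle+\langle H_j,\mathbb EY_1^2\rangle\Big]+15\mu(3b\ell+7\ell^2).\end{aligned}$$

By (4.1), $2\ell\sum_k(H_j-\epsilon_kI)_+\preceq\frac\ell2G_j$. Applying Lemma 4.3 to each realization of $H_j$ shows that the last square bracket is at most $2\ell^2(\lambda+15\mu)$. Since $\mu b=\ell\lambda/64$ and $\mu\le\lambda/256$, the whole right side is at most $4\ell^2\lambda$. Summing over $j$ and using Markov's inequality,

$$P(\tau\le N)\le\frac{4N\ell^2\lambda}{b^2}\le\frac{2^{13}\mu}\lambda\le\frac{2^{13}\nu}\lambda.$$

If $\tau>N$, then $\Psi(S_N)\le b^2$, and (4.2) implies $S_N\preceq4bI$. In that case

$$\sum_{i=1}^mV_i\succeq\sum_{j=1}^NY_j=\frac{N\ell}2\Sigma-S_N\succeq\frac m8\Sigma-\frac{m\lambda}{16}I.$$

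Divide by $m\lambda$ and multiply on both sides by $(L_K+\lambda I)^{1/2}$. The result is $L_{\mathbf x}\succeq\frac18L_K-\frac1{16}(L_K+\lambda I)$, which is the event $E_\lambda$. □

For $\Delta$ we estimate the first moment, which can be much smaller than the root mean square when the mixing is slow. This is familiar from laws of large numbers for mixing sequences [9, 19]. We include a proof of the form needed here.

**Lemma 4.4** *We have $\mathbb E\|\Delta\|_K\le66M\omega$.*

*Proof* The vectors $\xi_i=(y_i-f_\rho(x_i))K_{x_i}/(2M)$ are centered and have norm at most one. Split $\{1,\dots,m\}$ into consecutive blocks of length $\ell$, the last possibly shorter. Treat the odd and the even blocks separately.

Let $\zeta_1,\zeta_2,\dots$ be the block sums of one parity, and $n_1,n_2,\dots$ the block lengths. By (3.1), $\mathbb E\|\zeta_j\|_K^2\le30n_jm\omega^2$. Put

$$W_j=\zeta_1+\dots+\zeta_j,\qquad\Phi_j=(9m^2\omega^2+\|W_j\|_K^2)^{1/2}.$$

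Concavity of the square root gives

$$\Phi_j\le\Phi_{j-1}+\Big\langle\frac{W_{j-1}}{\Phi_{j-1}},\zeta_j\Big\rangle_K+\frac{\|\zeta_j\|_K^2}{6m\omega}.$$

By (3.1), $\mathbb E\Phi_j-\mathbb E\Phi_{j-1}\le n_j(15\mu+5\omega)$, and $\Phi_0=3m\omega$. Summing over both parities and using (2.3),

$$\mathbb E\Big\|\sum_{i=1}^m\xi_i\Big\|_K\le11m\omega+15m\mu\le33m\omega.\qquad\square$$

*Proof of Theorem 2.2* Proposition 4.1 and Lemma 4.4 verify the hypotheses of Lemma 3.3 with $C_0=2^{13}$. □

The last term of (2.4) can grow like $\eta^{-3/2}$. If the factor $\eta^{-1}$ of [24] is preferred, use Chebyshev's inequality with $\mathbb E\|\Delta\|_K^2\le120M^2\bar\omega^2$, where $\bar\omega^2=\frac1m\sum_{k<m}a_k$. This gives (2.4) with $\bar\omega$ in place of $\omega$ and without the inner $\eta$.

## 5 Error bounds for uniformly mixing samples

Here a single small maximal correlation coefficient is enough for the operator comparison.

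**Proposition 5.1** *Under the assumptions of Theorem* 2.3, *$P(E_\lambda^c)\le C_\delta\tilde\nu/\lambda$ for every $\lambda>0$, where $C_\delta$ depends only on $\delta$.*

We combine the doubling method of Ibragimov [15] with the Golden–Thompson inequality $\mathrm{tr}\,e^{A+B}\le\mathrm{tr}(e^Ae^B)$ for symmetric matrices [3]. The use of that inequality for random sums is due to Ahlswede and Winter [1].

*Proof* Put $\epsilon=2^{-26/\delta}$, so that $1+\epsilon\le2^{\delta/4}$ and $3\epsilon\le2^{-24/\delta}$. Since $E_\lambda$ always holds for $\lambda\ge1$, by enlarging $C_\delta$ we may assume that $(2k/m)^{1-\delta}\le\lambda<1$ and that $m/k$ exceeds any given constant depending on $\delta$. Choose $n=2^J$ with $m/(2k)<n\le m/k$. We may then assume

$$1/\lambda\le n^{1-\delta},\qquad16n^{-\delta/4}\le\epsilon,\qquad J\ge4/\delta.$$

For $0\le j\le J$ define

$$Z_j=\frac1\lambda\Big(\Sigma-2^{-j}\sum_{i=1}^{2^j}V_{ik}\Big),\qquad D_j=\big(Z_j-\tfrac14I\big)_+,$$

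and let $\Pi_j$ project onto the range of $D_j$. Since $Z_j\preceq\Sigma/\lambda$, the min–max principle and (3.3) give $\|D_j\|\le3/4$ and $\mathrm{rank}\,D_j\le4n$. Moreover $Z_{j+1}=(Z_j+Z_j')/2$, where $Z_j'$ has the law of $Z_j$ and depends on samples at least $k$ steps later. Primes will denote the corresponding functions of $Z_j'$.

For a fixed unit vector $f$, (3.3) gives $\mathbb E\|Z_0f\|_K^2\le1/\lambda$, and (3.2) gives $\mathbb E\|Z_{j+1}f\|_K^2\le\frac{1+\epsilon}2\mathbb E\|Z_jf\|_K^2$. Let $j_0=\lceil(1-\delta/2)J\rceil$. Since $\Pi_j\preceq16Z_j^2$, for $j_0\le j\le J$ we have

$$\|\mathbb E\Pi_j\|\le16(1+\epsilon)^J2^{-j_0}n^{1-\delta}\le16n^{-\delta/4}\le\epsilon.\tag{5.1}$$

Put $\vartheta=8\log n$ and $\Gamma_j=\mathbb E\,\mathrm{tr}(e^{\vartheta D_j}-I)$, so that $\Gamma_{j_0}\le4n^7$. Fix $j_0\le j<J$ and let $F=e^{\vartheta D_j/2}-I$. Then $F=\Pi_jF$ and $\mathbb E\|F\|_{HS}^2\le\Gamma_j$.

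We have $Z_{j+1}-\frac14I\preceq(D_j+D_j')/2$. Apply the min–max principle, and then the Golden–Thompson inequality on the finite dimensional space spanned by the ranges of $D_j$ and $D_j'$. Together with (3.2), this gives

$$\Gamma_{j+1}\le\mathbb E\,\mathrm{tr}(F+F'+FF')\le2\mathbb E\,\mathrm{tr}F+\|\mathbb EF\|_{HS}^2+\epsilon\Gamma_j.$$

The rank bound yields $2\,\mathrm{tr}F\le4n/\epsilon+\epsilon\|F\|_{HS}^2$. By Cauchy–Schwarz,

$$\|\mathbb EF\|_{HS}^2=\mathbb E\langle F,\Pi_j\mathbb EF\rangle\le\Gamma_j^{1/2}\|\mathbb E\Pi_j\|^{1/2}\|\mathbb EF\|_{HS},$$

so (5.1) gives $\|\mathbb EF\|_{HS}^2\le\epsilon\Gamma_j$. Hence $\Gamma_{j+1}\le4n/\epsilon+3\epsilon\Gamma_j$. Since $J-j_0\ge\delta J/4$, we have $(3\epsilon)^{J-j_0}\le n^{-6}$, and iteration gives $\Gamma_J\le12n/\epsilon$. Therefore

$$P\big(Z_J\not\preceq\tfrac12I\big)\le\frac{\Gamma_J}{n^2-1}\le\frac{16}{\epsilon n}.$$

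Split $\{1,\dots,nk\}$ into its $k$ residue classes modulo $k$, and let $L^{(s)}$ be the average of $K_{x_i}\otimes K_{x_i}$ over class $s$. Call the class good if $L_K\preceq2L^{(s)}+\lambda I$. For the multiples of $k$, this is exactly the condition $Z_J\preceq\frac12I$. By stationarity and Markov's inequality, at least half of the classes are good with probability at least $1-32/(\epsilon n)$. Averaging over the good classes then gives

$$L_K\preceq\frac{4m}{nk}L_{\mathbf x}+\lambda I\preceq8L_{\mathbf x}+\lambda I.$$

Finally, $1/n\le2k/m\le2\tilde\nu/\lambda$. □

The next lemma is the classical variance estimate of [15], written for Hilbert space valued sums.

**Lemma 5.2** *We have $(\mathbb E\|\Delta\|_K^2)^{1/2}\le96M\tilde\omega$.*

*Proof* With $\xi_i$ as in Lemma 4.4, let $\sigma_n^2=\mathbb E\|\xi_1+\dots+\xi_n\|_K^2$. Shifting the second half of a sum of length $2n$ by $q$ places changes it by at most $2q$ in norm. By (3.2),

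$$\sigma_{2n}\le\sqrt{2(1+\chi_q)}\,\sigma_n+2q.$$

Take $n=2^j$ and $q=2^{\lfloor j/3\rfloor}$. The numbers $s_j=2^{-j/2}\sigma_{2^j}$ satisfy $s_0\le1$ and $s_{j+1}\le e^{\chi_q/2}s_j+\sqrt2\,2^{-j/6}$. Each value of $q$ occurs for three values of $j$, so $s_j\le14\sqrt m\,\tilde\omega$ whenever $2^j\le m$. The binary expansion of $m$ now gives $\sigma_m\le\sum_{2^j\le m}\sigma_{2^j}\le48m\tilde\omega$. □

*Proof of Theorem 2.3* Apply Lemma 3.3, using Proposition 5.1 and Lemma 5.2. □

## 6 Lower bounds

We use processes that stay for a long time in rare states, an idea underlying the examples of Doukhan, Massart and Rio [11]. A Poisson construction makes the mixing coefficients easy to bound.

Let $n_*(u)=\#\{k\ge0:a_k>u\}$ for $0<u<1$. Take measurable functions $n$ and $\beta$ on $(0,1)$, with $n$ integer valued, $1\le n\le n_*$ and $|\beta|\le1$. Consider a Poisson process of points $(j,u,s)\in\mathbb Z\times(0,1)\times\{-1,1\}$ whose intensity, for each $j$ and $s$, is

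$$\frac{1+s\beta(u)}{2n(u)}\,du.$$

The point $(j,u,s)$ *covers* the times $j,\dots,j+n(u)-1$. Let $(U_i,s_i)$ be the last two coordinates of the point with least $u$ among those covering time $i$. If no point covers $i$, put $(U_i,s_i)=(1,0)$.

**Lemma 6.1** *The sequence $(U_i,s_i)$ is strictly stationary and satisfies $\alpha_k\le a_k$. This remains true after adjoining an independent i.i.d. sequence. On $(0,1)$, $U_i$ has density $e^{-u}$ and $\mathbb E(s_i|U_i=u)=\beta(u)$. If $n=n_*$ and $0<p\le\mu/4$, then with probability at least $1/2$ none of $U_1,\dots,U_m$ lies in $(p,2p]$.*

*Proof* Stationarity follows from the translation invariance of the intensity. The $u$-coordinates of the points covering a given time form a Poisson process of unit intensity on $(0,1)$. This gives the law of $(U_i,s_i)$.

The expected number of points covering both $i$ and $i+k$ is

$$\int_0^1\frac{(n(u)-k)_+}{n(u)}\,du\le|\{u:n_*(u)>k\}|=a_k.$$

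Let $A\in\mathcal M_1^i$ and $B\in\mathcal M_{i+k}^\infty$. Let $A'$ be the event $A$ evaluated after deleting those points. Then $A'$ and $B$ depend on disjoint parts of the Poisson process, and of the adjoined sequence if there is one. They are therefore independent, and

$$|\mathrm{Cov}(\mathbf 1_A,\mathbf 1_B)|=|\mathrm{Cov}(\mathbf 1_A-\mathbf 1_{A'},\mathbf 1_B)|\le P(A\triangle A')\le a_k.$$

By (2.3), $n_*\ge\ell$ on $(0,\mu/2)$. When $n=n_*$, the expected number of points with $u\in(p,2p]$ covering one of the times $1,\dots,m$ is thus

$$\int_p^{2p}\frac{m+n_*(u)-1}{n_*(u)}\,du\le p\Big(\frac1\mu+1\Big)\le\frac12.\qquad\square$$

The next lemma shows what a kernel expansion loses when one state is not observed.

**Lemma 6.2** *Let $x',x''\in X$ have masses $p,q>0$. Suppose that $K$ vanishes between this pair and the rest of $X$, and that for some $h>0$,*

$$K(x',x')=h,\qquad K(x',x'')=h\sqrt{p/q},\qquad K(x'',x'')=2hp/q.$$

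*Let $f_\rho(x')=0$ and $f_\rho(x'')=(hp/3)^r$. Then the pair contributes at most $q$ to $\|L_K^{-r}f_\rho\|_{\rho_X}^2$. If no $x_i$ with $i\le m$ equals $x'$, every $f\in\mathcal H_{\mathbf x}$ satisfies*

$$\|f-f_\rho\|_{\rho_X}\ge\sqrt{q/5}\,(hp/3)^r.$$

*Proof* The functions supported on the pair form an invariant subspace of $L_K$. In the orthonormal basis $\mathbf 1_{x'}/\sqrt p$, $\mathbf 1_{x''}/\sqrt q$, the operator has matrix $hp\begin{pmatrix}1&1\\1&2\end{pmatrix}$. Both eigenvalues exceed $hp/3$, which proves the first claim.

If $x'$ is not observed, then $f$ is a multiple of $K_{x''}$ on the pair. Hence $pf(x')^2=qf(x'')^2/4$. With $w=f(x'')$,

$$\|f-f_\rho\|_{\rho_X}^2\ge q\Big(\frac{w^2}4+(w-f_\rho(x''))^2\Big)\ge\frac q5f_\rho(x'')^2.\qquad\square$$

*Proof of Theorem 2.4* In parts (i) and (ii) we take $n=n_*$, $\beta=0$, and noiseless outputs $y_i=f_\rho(x_i)$.

(i) Let $X=\{x',x''\}$, with $x_i=x'$ exactly when $U_i\in(\mu/4,\mu/2]$. The masses satisfy $\mu/8\le p\le\mu/4$ and $q\ge3/4$. Define $K$ and $f_\rho$ as in Lemma 6.2 with $h=1$. By Lemmas 6.1 and 6.2, the problem belongs to $\mathcal P(r,a)$ and satisfies the stated bound.

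(ii) Let $X=\{0\}\cup\{\pm1/j:j\ge2\}\subset\mathbb R$. Take an independent i.i.d. sequence $J_i$ with $P(J_i=j)=1/(j(j-1))$ for $j\ge2$. Put

$$x_i=\begin{cases}1/j&\text{if }U_i\in(2^{-j},2^{1-j}],\ j\ge2,\\-1/J_i&\text{if }U_i>1/2.\end{cases}$$

The masses of $1/j$ and $-1/j$ satisfy $2^{-j-1}\le p_j\le2^{-j}$ and $q_j\ge1/(2j^2)$.

On each pair $(x',x'')=(1/j,-1/j)$, define $K$ and $f_\rho$ as in Lemma 6.2 with $h=1/(2j)$. Set all remaining values to zero. The blocks of $K$ are positive definite, and their entries are at most one and tend to zero. So $K$ is a Mercer kernel on the compact set $X$. Since $\sum q_j\le1$, the problem belongs to $\mathcal P(r,a)$.

Given $m$, choose $j$ with $\mu/8<2^{-j}\le\mu/4$, so that $2\le j\le\log_2(8m)$. With probability at least $1/2$ the point $1/j$ is not observed. Lemma 6.2 then bounds the error below by a constant times $\mu^r/j^2$.

(iii) We use Assouad's method [26]. Let $\gamma_*=\omega^{2/(1+2r)}\in[\mu/2,1]$ and $d=\lfloor1/\gamma_*\rfloor$. For $r\ge1/2$, the hypothesis $\gamma_*\ge\mu/2$ follows from $\gamma_*\ge\omega$ and (2.3). Take $n=\min\{n_*,\ell\}$, so that $\int_0^1n(u)\,du=m\omega^2$.

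Let $X=\{0,1,\dots,d\}$ and $K(j,j')=\mathbf 1_{\{j=j'\}}$. Put $y_i=s_i$. Set $x_i=j$ if $U_i\in A_j=[\frac{j-1}d,\frac jd)$, and $x_i=0$ if $U_i=1$. For $j\ge1$, the mass $p_j$ of $j$ lies in $[1/(ed),1/d]$.

Write $I_j=\int_{A_j}n(u)\,du$ and $I_0=I_1$. This sequence is nonincreasing. For $\sigma\in\{-1,1\}^d$ define

$$\beta(u)=\frac{\sigma_j\,n(u)}{5\sqrt{mI_{j-1}}},\qquad u\in A_j.$$

We check that $n(u)^2\le2mI_{j-1}$ on $A_j$, which implies $|\beta|<1/3$. For $j=1$, we have $n=\ell$ on $(0,\mu/2)\subset A_1$, so $I_1\ge\ell^2/(2m)$. For $j\ge2$, multiply the inequalities $n(u)\le dI_{j-1}$ and $n(u)\le\ell\le2m/d$.

The regression function vanishes at $0$ and has sign $\sigma_j$ at $j$. Put

$$w_j=p_jf_\rho(j)^2=\frac{\big(\int_{A_j}n(u)e^{-u}du\big)^2}{25mI_{j-1}p_j},\qquad W=\sum_{j=1}^dw_j.$$

Since $\sum_{j=1}^dI_{j-1}\le2m\omega^2$, Cauchy–Schwarz and monotonicity give $m\omega^2/2\le\sum_{j=1}^dI_j^2/I_{j-1}\le m\omega^2$. Hence

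$$\frac{d\omega^2}{50e^2}\le W\le\frac{e\,d\omega^2}{25}.$$

The operator $L_K$ is diagonal with entries $p_j$, so

$$\|L_K^{-r}f_\rho\|_{\rho_X}^2\le(ed)^{2r}W\le d^{1+2r}\omega^2\le1.$$

Thus all $2^d$ problems belong to $\mathcal P(r,a)$.

The sample is a function of the Poisson points that cover one of the times $1,\dots,m$. Reversing $\sigma_j$ changes only the law of the signs of the points with $u\in A_j$. The Kullback–Leibler divergence between the two laws of the sample is therefore at most

$$\int_{A_j}\frac{m+n-1}n\,\beta\log\frac{1+\beta}{1-\beta}\,du\le\int_{A_j}\frac{2m}n\,3\beta^2\,du\le\frac6{25}.$$

By Pinsker's inequality, their total variation distance is less than $1/2$.

Now draw $\sigma$ uniformly, and let $\hat\sigma_j$ be the sign of $\hat f(j)$, with ties broken arbitrarily. Then $P(\hat\sigma_j\ne\sigma_j)\ge1/4$ for each $j$. The variable $Z=\sum_jw_j\mathbf 1_{\{\hat\sigma_j\ne\sigma_j\}}$ satisfies

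$$Z\le\|\hat f-f_\rho\|_{\rho_X}^2,\qquad Z\le W,\qquad\mathbb EZ\ge W/4.$$

Hence $P(Z\ge W/8)\ge1/7$, and the same holds conditionally on some value of $\sigma$. Since $d\ge1/(2\gamma_*)$, we have $W\ge\gamma_*^{2r}/(100e^2)$, which completes the proof. □

## 7 Learning rates

*Proof of Corollary 2.5* The chosen $\gamma$ satisfies $\nu\le\gamma$ and $\omega/\sqrt\gamma\le\gamma^r$. So (2.4) gives the upper bound.

For the lower bound, use Theorem 2.4 (iii) if $\omega^{2/(1+2r)}\ge\mu/2$, and part (i) otherwise. Every estimator with values in $\mathcal H_{\mathbf x}$ then has, on some problem and with probability at least $1/7$, an error of at least a constant times $\omega^{2r/(1+2r)}+\mu^r$.

It remains to compare $\nu$ with $\mu$ and $\omega$. Clearly $\nu\le(1+\log m)\mu$. If $a_k\le Da_{2k+1}$ for all $k$, then for $k<\ell$,

$$a_k\le D^{\,2+\log_2(\ell/(k+1))}a_\ell.$$

Since $a_\ell\le\mu$ and $\sum_{k<\ell}\log(\ell/(k+1))\le\ell$, it follows that $\nu\le(1+4\log D)\mu$.

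Finally, $\log_+x\le\sqrt x$ and Cauchy–Schwarz give $\nu\le\mu+\omega\le3\omega$ for every envelope. If $r\ge1/2$, then $\nu\le3\omega^{2/(1+2r)}$, and Theorem 2.4 (iii) alone matches the upper bound. □

*Proof of Corollary 2.6* The envelope $a_k=\min\{1,Ak^{-t}\}$ satisfies $a_k\le Da_{2k+1}$ for some $D$, and $\ell\asymp m^{1/(1+t)}$. Hence

$$\nu\asymp\mu\asymp m^{-\frac t{1+t}},\qquad\omega\asymp\begin{cases}m^{-t/(1+t)}&\text{if }t<1,\\(\log m/m)^{1/2}&\text{if }t=1,\\m^{-1/2}&\text{if }t>1.\end{cases}$$

For $r\ge1/2$, the term $\omega^{2/(1+2r)}$ dominates $\nu$. For $r<1/2$ and $t\le1$, the term $\nu$ dominates because $2/(1+2r)>1$. For $r<1/2$ and $t>1$, we have $\frac t{1+t}\ge\frac1{1+2r}$ exactly when $t\ge\frac1{2r}$.

In each case the stated $\gamma$ has the order of $\omega^{2/(1+2r)}+\nu$. The rates follow from (2.4), and their optimality from Corollary 2.5. In the first case, optimality among all estimators follows from Theorem 2.4 (iii) with the envelope $(1,0,0,\dots)$. For this envelope $\omega=m^{-1/2}$ and the constructed samples are independent. □

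*Proof of Corollary 2.7* Take $\delta=2r/(1+2r)$ in Theorem 2.3. A suitable $k$ exists because $\chi_k\to0$, and $\tilde\nu/\gamma=k^{1/(1+2r)}$ does not depend on $m$. The error is therefore

$$O\Big(m^{-\frac r{1+2r}}\exp\Big(\frac32\sum_{0\le j\le\log_2m}\chi_{2^j}\Big)\Big).$$

The sum is $o(\log m)$ when $\chi_k\to0$, and bounded when $\sum_j\chi_{2^j}<\infty$. The statements for uniform mixing follow from $\chi_k\le2\phi_k^{1/2}$. Optimality follows from the independent example in the preceding proof. □

## 8 Discussions

Dependence affects the algorithm (1.1) in two ways. It slows the averaging of the noise, which is measured by $\omega$. It also allows a set of mass comparable to $\mu$ to stay unobserved. For $r\ge1/2$ the first effect always determines the worst case rate. For $r<1/2$ and polynomial α-mixing, the second takes over when $t<1/(2r)$, even if the noise averages as fast as for independent samples. Under uniform mixing neither effect changes the exponent.

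Some questions are not settled here. In the range $r<1/2$, $t<1/(2r)$, our matching lower bound concerns kernel expansions over the sample, and we do not claim it for arbitrary estimators. For $r<1/2$ and envelopes with abrupt drops, the bounds in Corollary 2.5 may differ by a factor of order $(\log m)^r$. We have also not shown that the summability condition in Corollary 2.7 is necessary for removing the $o(1)$.
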